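\documentclass[journal,onecolumn,10pt]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newcommand{\mean}{\mathbb{E}}
\newcommand{\cov}{\mathbb{C}}
\newcommand{\var}{\mathbb{V}}
\newcommand{\define}{\triangleq}
\newcommand{\T}{\mathcal{T}}
\newcommand{\U}{\mathcal{U}}
\DeclareMathOperator{\sgn}{sgn}
\newtheorem{Lem}{Lemma}
\newtheorem{Thm}{Theorem}
\newtheorem{Rmk}{Remark}

\begin{document}
\title{A Short Derivation of the Variance of Spearman's rho in the Normal Model}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper gives a short, self-contained proof of the formula of Xu, Hou, Hung and
Zou for the exact variance of Spearman's rho (SR) in bivariate normal samples. The
original proof sums 24 quadrivariate orthant probabilities and simplifies the sum
with formulae of David and Mallows. The present proof evaluates no quadrivariate
orthant probability from a table and uses no reduction to integrals. It rests on
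symmetry, on the fact that three real numbers cannot be ordered in a cycle, and on
one differentiation of a normal density. It covers every sample size $n\ge2$ and
every correlation $\rho\in[-1,1]$. The exact covariance between SR and Kendall's tau
(KT) follows from the same calculation.
\end{abstract}
\begin{IEEEkeywords}
Bivariate normal, Kendall's tau (KT), Sign moment, Spearman's rho (SR), $U$-statistic.
\end{IEEEkeywords}

\section{Introduction}
\IEEEPARstart{R}{ank} correlation is the usual way to measure dependence when data
are ordinal, monotonically distorted, or corrupted by outliers. To compare its two
standard forms, Spearman's rho (SR) and Kendall's tau (KT), in small samples, one
needs their exact moments.

In the bivariate normal model, the mean and variance of KT go back to
Esscher~\cite{esscher}, and the mean of SR to Moran~\cite{moran}. The variance of SR
is harder. It was first approximated by power series~\cite{kendall49,dks,fhp} and
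was expressed through orthant probabilities by David and Mallows~\cite{dm}. Building
on their work, Xu, Hou, Hung and Zou obtained the compact exact
formula~\cite[Theorem~1]{xu} that is our subject. Their proof sorts the terms of a
sixfold sum into 24 quadrivariate orthant probabilities. Childs's
formula~\cite{childs} expands each into a constant, six arcsines and a remainder
$W$. Four identities among the remainders are then drawn from Appendix~2
of~\cite{dm}. A second enumeration gives the covariance between SR and KT. We know
of no shorter proof in the literature.

In this work we shorten the argument in three ways. Firstly, we use signs in place
of indicators. The remainder $W$ is itself the mean of a product of four signs, so
the expansion into arcsines is never needed. Secondly, all terms involving three
observations are disposed of by one identity, and the products of two triples
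involving four or five observations by one symmetry formula. Thirdly, only two of
the four identities taken from~\cite{dm} are still required, and both come from a
single application of transitivity. Normality is needed only to evaluate three
moments.

The tools are classical. The decomposition of SR into two $U$-statistics and the
counting of covariances by overlap are due to Hoeffding~\cite{hoeffding};
see~\cite{pohle} for a recent asymptotic treatment. The product of cyclic sums
behind (\ref{eq:maj}) is the device of Daniels~\cite{daniels}. Identity
(\ref{eq:kappa}) is equivalent to Esscher's variance formula, and we prove it by
Plackett's method~\cite{plackett}. Our contribution is the route from these tools
to the exact formula, chiefly Lemma~\ref{lem:overlap}.

Section~\ref{sec:def} introduces the notation and the sign identities.
Section~\ref{sec:aux} proves two lemmas. Section~\ref{sec:main} states the variance
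and covariance formulae, which are deduced in the appendices, and
Section~\ref{sec:end} concludes.

\section{Basic Definitions and General Properties}\label{sec:def}
\subsection{Definitions}
Let $(X_i,Y_i)$, $i\ge1$, be i.i.d.\ pairs with continuous marginals such that
$(X_1,Y_1)$ and $(Y_1,X_1)$ have the same law. Every bivariate normal population
with $\rho\in[-1,1]$ is of this kind after standardization, which does not alter
ranks. For $n\ge2$, let $P_i$ and $Q_i$ be the ranks of $X_i$ and $Y_i$ among the
first $n$ observations. Write $n^{[k]}\define n(n-1)\cdots(n-k+1)$ and
\[
a_{ij}\define\sgn(X_i-X_j),\qquad b_{ij}\define\sgn(Y_i-Y_j),\qquad
t_{ij}\define a_{ij}b_{ij},\qquad u_{ijk}\define a_{ij}b_{ik}.
\]
With all sums running over $1,\dots,n$, SR and KT are
\[
r_S\define1-\frac{6\sum_i(P_i-Q_i)^2}{n(n^2-1)},\qquad
r_K\define\frac{1}{n^{[2]}}\sum_{i\ne j}t_{ij}.
\]
The symbols $\mean$, $\var$ and $\cov$ denote mean, variance and covariance. Put
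\[
\tau\define\mean(t_{12}),\qquad\sigma\define\mean(u_{123}),\qquad
\kappa\define\mean(t_{12}t_{13}),
\]
and
\begin{equation}\label{eq:W}
\begin{aligned}
W_c&\define\mean(u_{123}u_{145}),& W_d&\define\mean(u_{213}u_{145}),&
W_e&\define\mean(u_{213}u_{415}),& W_f&\define\mean(u_{213}u_{451}),\\
W_g&\define\mean(u_{123}t_{14}),& W_h&\define\mean(u_{213}t_{14}),\\
W_l&\define\mean(u_{213}u_{423}),& W_m&\define\mean(u_{123}u_{423}),&
W_n&\define\mean(u_{213}u_{324}),& W_o&\define\mean(u_{123}u_{432}).
\end{aligned}
\end{equation}
The subscripts of $W$ are only names, chosen to agree with~\cite{xu} (see
Remark~\ref{rmk:labels}). The results involve the combinations
\begin{equation}\label{eq:Omega}
\begin{aligned}
\Omega_1&\define W_c+8W_d+2W_f,\\
\Omega_2&\define 6W_g+8W_h+6W_l+2W_n+W_o+\tfrac13,\\
\Omega_3&\define\tfrac12W_g+W_h.
\end{aligned}
\end{equation}

\subsection{General Properties}
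Two operations preserve all expectations:
\begin{enumerate}
\item permuting the labels of the observations (\emph{relabelling});
\item exchanging every $X_i$ with $Y_i$ (\emph{mirroring}), which sends $u_{ijk}$ to
$u_{ikj}$ and fixes $t_{ij}$.
\end{enumerate}
Almost surely there are no ties. For distinct $i,j,k$, the signs $x=a_{ij}$,
$y=a_{jk}$, $z=a_{ki}$ are not all equal, by transitivity. Thus $(1+x)(1+y)(1+z)$
and $(1-x)(1-y)(1-z)$ both vanish. Their difference and their sum give
\begin{gather}
a_{ij}+a_{jk}+a_{ki}=-a_{ij}a_{jk}a_{ki},\label{eq:odd}\\
a_{ij}a_{ik}+a_{ji}a_{jk}+a_{ki}a_{kj}=1.\label{eq:even}
\end{gather}
The three terms in (\ref{eq:even}) have the same mean, and $a_{12}a_{34}$ changes
sign under the transposition $(12)$. Hence
\begin{equation}\label{eq:third}
\mean(a_{12}a_{13})=\tfrac13,\qquad\mean(a_{12}a_{34})=0.
\end{equation}
Formulae (\ref{eq:odd})--(\ref{eq:third}) also hold with $b$ in place of $a$.

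\subsection{Relationship Between SR and KT}
For distinct $i,j,k$, let $\psi_{ijk}$ be the sum of $u$ over the six orderings of
$i,j,k$, so that $\mean(\psi_{ijk})=6\sigma$. Define
\[
\T\define2\sum_{i<j}t_{ij},\qquad\U\define\sum_{i<j<k}\psi_{ijk}.
\]
The vectors with entries $2P_i-n-1=\sum_ja_{ij}$ and $2Q_i-n-1=\sum_kb_{ik}$ both
have squared length $n(n^2-1)/3$. Their inner product is
$\sum_{i,j,k}u_{ijk}=\T+\U$. Expanding their squared distance gives Hoeffding's
representation
\begin{equation}\label{eq:rep}
r_S=\frac{3(\T+\U)}{n(n^2-1)},\qquad r_K=\frac{\T}{n^{[2]}}.
\end{equation}
Next, the six cross terms of $(a_{12}+a_{23}+a_{31})(b_{12}+b_{23}+b_{31})$ add up
to $-\psi_{123}$, while by (\ref{eq:odd}) the whole product is $t_{12}t_{13}t_{23}$.
Therefore
\begin{equation}\label{eq:maj}
\psi_{123}=t_{12}+t_{13}+t_{23}-t_{12}t_{13}t_{23}.
\end{equation}
In words, $\psi_{123}$ is twice the majority of the three signs $t_{12}$, $t_{13}$,
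$t_{23}$.

\section{Auxiliary Results}\label{sec:aux}
The summands of $\T$ and $\U$ are independent unless they share a label.
Lemma~\ref{lem:overlap} treats the five ways in which a triple can meet a pair or
another triple. Lemma~\ref{lem:normal} contains all that we need about the normal
law.

\subsection{Moments of Overlapping Terms}
\begin{Lem}\label{lem:overlap}
Under the assumptions of Section~\ref{sec:def},
\begin{gather}
\mean(\psi_{123}^2)=4,\qquad\mean(\psi_{123}t_{12})=1+\kappa,\qquad
\mean(\psi_{123}t_{14})=4\Omega_3,\label{eq:easy}\\
\mean(\psi_{123}\psi_{145})=4\Omega_1,\qquad
\mean(\psi_{123}\psi_{423})=2\Omega_2-16\Omega_3+\tfrac43.\label{eq:hard}
\end{gather}
\end{Lem}
\begin{IEEEproof}
By (\ref{eq:maj}), $\psi_{123}=\pm2$ and
$\mean(\psi_{123}t_{12})=1+\kappa+\kappa-\kappa$. For the other statements, split
$\psi\define\psi_{123}=A+B+C$ according to the position of the label $1$:
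\[
A\define u_{123}+u_{132},\qquad B\define u_{213}+u_{312},\qquad
C\define u_{231}+u_{321}.
\]
Mirroring fixes $A$ and exchanges $B$ with $C$. The transposition $(23)$ exchanges
the two terms within each of $A$, $B$, $C$. Both operations fix $t_{14}$, so
$\mean(\psi t_{14})=2W_g+4W_h$. This proves (\ref{eq:easy}).

We next eliminate $W_e$ and $W_m$. By (\ref{eq:even}),
$a_{21}a_{41}=1+a_{21}a_{42}+a_{41}a_{24}$. Multiply by $b_{23}b_{4k}$, where
$k\in\{3,5\}$. Swapping $2$ with $4$ and $3$ with $k$ exchanges the last two terms,
so
\[
\mean(u_{213}u_{41k})=\mean(b_{23}b_{4k})+2\mean(u_{213}u_{42k}).
\]
For $k=5$ the last expectation is $W_d$, with $1,2,3,4,5$ relabelled as
$2,4,5,1,3$. For $k=3$ the left side is $W_m$, relabelled by $(12)$. With
(\ref{eq:third}) we obtain
\begin{equation}\label{eq:em}
W_e=2W_d,\qquad W_m=\tfrac13+2W_l.
\end{equation}

Now let a prime denote relabelling by $(24)(35)$ or by $(14)$, so that $\psi'$ is
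$\psi_{145}$ or $\psi_{423}$, respectively. Since the prime is an involution, it
gives, together with mirroring,
\[
\mean(AB')=\mean(BA')=\mean(CA')=\mean(AC'),\qquad
\mean(BB')=\mean(CC'),\qquad\mean(BC')=\mean(CB').
\]
In both cases $(23)$ fixes $A'$, $B'$ and $C'$. We may therefore replace the
unprimed $A$ by $2u_{123}$ and $B$ by $2u_{213}$, which yields
\begin{equation}\label{eq:key}
\tfrac12\mean(\psi\psi')=\mean(u_{123}A')+2\,\mean\big[u_{213}(2A'+B'+C')\big].
\end{equation}

For $(24)(35)$, the transposition $(45)$ lets us replace $A'$, $B'$, $C'$ by
$2u_{145}$, $2u_{415}$, $2u_{451}$. By (\ref{eq:W}) and (\ref{eq:em}), the right
side of (\ref{eq:key}) is then $2W_c+4(2W_d+W_e+W_f)=2\Omega_1$.

For $(14)$, we have $A'=u_{423}+u_{432}$, $B'=u_{243}+u_{342}$ and
$C'=u_{234}+u_{324}$. Thus $\mean(u_{123}A')=W_m+W_o$, and
\begin{align*}
\mean(u_{213}A')&=W_l-\mean(a_{21}a_{43}b_{23}b_{24})=W_l,\\
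\mean(u_{213}B')&=\mean(a_{21}a_{24})-\mean(a_{21}a_{34})=\tfrac13,\\
\mean(u_{213}C')&=\mean(u_{214}t_{23})+W_n=W_g+W_n,
\end{align*}
where the product in the first line has mean zero because $(34)$ reverses its sign.
By (\ref{eq:em}), the right side of (\ref{eq:key}) is
$2W_g+6W_l+2W_n+W_o+1=\Omega_2-8\Omega_3+\frac23$. This proves (\ref{eq:hard}).
\end{IEEEproof}

\subsection{Sign Moments in Normal Cases}
\begin{Lem}\label{lem:normal}
If $Z=(Z_1,\dots,Z_4)$ is normal with zero means, unit variances and correlation
matrix $R$, possibly singular, then
\begin{equation}\label{eq:childs}
W(R)\define\frac1{\pi^4}\,\mathrm{p.v.}\!\int_{\mathbb{R}^4}
\frac{\exp(-\frac12zRz^T)}{z_1z_2z_3z_4}\,dz=\mean\big[\sgn(Z_1Z_2Z_3Z_4)\big].
\end{equation}
If the pairs $(X_i,Y_i)$ are bivariate normal with correlation $\rho\in[-1,1]$, then
\begin{gather}
\tau=\frac2\pi\sin^{-1}\rho,\qquad\sigma=\frac2\pi\sin^{-1}\frac\rho2,\label{eq:ts}\\
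\kappa=\tfrac19+\tau^2-\sigma^2.\label{eq:kappa}
\end{gather}
\end{Lem}
\begin{IEEEproof}
The principal value is the limit, as $\varepsilon\to0$, of the integral over
$\varepsilon<|z_r|<1/\varepsilon$, $r=1,\dots,4$. The numerator is
$\mean(e^{\mathrm{i}z\cdot Z})$, and Dirichlet's integral
$\int_{\varepsilon<|v|<1/\varepsilon}e^{\mathrm{i}vx}\,dv/v$ converges boundedly to
$\mathrm{i}\pi\sgn x$. Fubini's theorem and bounded convergence give
(\ref{eq:childs}).

Two standard normal variables with correlation $x$ are projections of an isotropic
planar vector on two directions at angle $\cos^{-1}x$. Their signs differ with
probability $\pi^{-1}\cos^{-1}x$, so the product of the signs has mean
$s(x)\define\frac2\pi\sin^{-1}x$. This is Sheppard's formula~\cite{sheppard}, and it
gives (\ref{eq:ts}).

For $\rho=\pm1$, both sides of (\ref{eq:kappa}) equal $1$. Let $|\rho|<1$. Then
$\kappa=W(R)$, where
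\[
R=(\varrho_{jk})=\begin{pmatrix}1&\rho\\\rho&1\end{pmatrix}\otimes
\begin{pmatrix}1&\frac12\\\frac12&1\end{pmatrix},\qquad
R^{-1}=(\gamma_{jk})\propto\begin{pmatrix}1&-\rho\\-\rho&1\end{pmatrix}\otimes
\begin{pmatrix}1&-\frac12\\-\frac12&1\end{pmatrix},
\]
since $R$ is the correlation matrix of $(X_1-X_2,X_1-X_3,Y_1-Y_2,Y_1-Y_3)$. The
normal density $\varphi$ satisfies
$\partial\varphi/\partial\varrho_{13}=\partial^2\varphi/\partial z_1\partial z_3$,
as its Fourier transform shows. Differentiating under the integral sign and using
$\int\sgn(v)g'(v)\,dv=-2g(0)$ in $z_1$ and $z_3$, we get
\[
\frac{\partial W}{\partial\varrho_{13}}
=4\iint\sgn(z_2z_4)\,\varphi(0,z_2,0,z_4)\,dz_2\,dz_4
=s'(\varrho_{13})\;s\!\left(\frac{-\gamma_{24}}{\sqrt{\gamma_{22}\gamma_{44}}}\right).
\]
Here $s'(\varrho_{13})$ is four times the density of $(Z_1,Z_3)$ at the origin, and
the last factor is Sheppard's formula for $(Z_2,Z_4)$ given $Z_1=Z_3=0$. The same
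holds for any other pair of indices. The entries that depend on $\rho$ are
$\varrho_{13}=\varrho_{24}=\rho$, for which the last factor is $s(\rho)=\tau$, and
$\varrho_{14}=\varrho_{23}=\rho/2$, for which it is $s(-\rho/2)=-\sigma$. Hence
\[
\frac{d\kappa}{d\rho}=2\tau\frac{d\tau}{d\rho}-2\sigma\frac{d\sigma}{d\rho}.
\]
At $\rho=0$, independence and (\ref{eq:third}) give $\kappa=\frac19$, and
(\ref{eq:kappa}) follows.
\end{IEEEproof}

\section{Main Results in the Normal Model}\label{sec:main}
For each subscript $\xi$ in (\ref{eq:W}), let $R_\xi$ be the correlation matrix of
the four differences whose signs are multiplied there. For example, $R_d$ belongs to
$(X_2-X_1,Y_2-Y_3,X_1-X_4,Y_1-Y_5)$. In the normal model, Lemma~\ref{lem:normal}
shows that $W_\xi$ equals the integral $W(R_\xi)$, which is how it is defined
in~\cite{xu}.

\subsection{Variance of Spearman's rho}
\begin{Thm}[{\cite[Theorem~1]{xu}}]\label{thm:var}
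Consider $n\ge2$ i.i.d.\ bivariate normal pairs with correlation $\rho\in[-1,1]$.
Put $S_1\define\sin^{-1}\rho$ and $S_2\define\sin^{-1}(\rho/2)$, and let
$\Omega_1(\rho)$, $\Omega_2(\rho)$ be given by (\ref{eq:Omega}) with
$W_\xi=W(R_\xi)$. Then
\begin{equation}\label{eq:var}
\begin{split}
\var(r_S)={}&\frac{6}{n(n+1)}+\frac{9(n-2)(n-3)}{n(n^2-1)(n+1)}
\Big[(n-4)\Omega_1(\rho)+\Omega_2(\rho)\Big]\\
&-\frac{36\big[3(n-2)(3n^2-15n+22)S_2^2+12(n-2)^2S_1S_2-2(n-3)S_1^2\big]}
{\pi^2n(n^2-1)(n+1)}.
\end{split}
\end{equation}
As $n\to\infty$, uniformly in $\rho$,
\begin{equation}\label{eq:asymp}
\var(r_S)=\frac1n\left[9\Omega_1(\rho)-\frac{324S_2^2}{\pi^2}\right]+O(n^{-2}).
\end{equation}
\end{Thm}
\begin{IEEEproof}
The deduction from the two lemmas is in Appendix~\ref{app:var}.
\end{IEEEproof}

\begin{Rmk}
The values at $\rho=1$, found matrix by matrix in \cite[Appendix~B]{xu}, can be read
off Lemma~\ref{lem:overlap}. In that case $t_{ij}=1$ and $\psi_{ijk}=2$, so
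$(\Omega_1,\Omega_2,\Omega_3)=(1,\frac{16}3,\frac12)$. At $\rho=0$ each $W_\xi$
factors into two moments of the form (\ref{eq:third}), which gives
$(\frac19,\frac59,\frac1{18})$.
\end{Rmk}

\begin{Rmk}
One of the eight integrals in (\ref{eq:var}) is redundant. Multiplying
$b_{23}b_{43}=1+b_{23}b_{42}+b_{43}b_{24}$ by $a_{21}a_{42}$ and taking means gives
$W_l=-\frac13+W_g+W_n$. Hence $\Omega_2=12W_g+8W_h+8W_n+W_o-\frac53$.
\end{Rmk}

\begin{Rmk}\label{rmk:labels}
In~\cite{xu} the matrices $R_\xi$ are listed in Table~IV, which we did not have at
hand. We matched the names in (\ref{eq:W}) with the data in Appendices~A and~B of
that paper. In particular, at $\rho=0$ our matrices $R_c$, $R_d$, $R_f$, $R_g$,
$R_h$, $R_l$, $R_n$, $R_o$ have the orthant probabilities
$\frac19,\frac1{24},\frac1{16},\frac19,\frac1{24},\frac1{18},\frac1{36},\frac1{16}$
recorded there. The proof does not use this matching. The functions $\Omega_1$ and
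$\Omega_2$ are in any case determined by (\ref{eq:var}) at $n=4$ and $n=5$.
\end{Rmk}

\subsection{Covariance between Spearman's rho and Kendall's tau}
No further moment is needed for the covariance.
\begin{Thm}[{\cite[Theorem~2]{xu}}]\label{thm:cov}
In the setting of Theorem~\ref{thm:var}, with $\Omega_3(\rho)$ given by
(\ref{eq:Omega}),
\begin{equation}\label{eq:cov}
\begin{split}
\cov(r_S,r_K)=\frac{12}{n(n^2-1)}\bigg[&\frac{7n-5}{18}+(n-4)\frac{S_1^2}{\pi^2}
-5(n-2)\frac{S_2^2}{\pi^2}\\
&-6(n-2)^2\frac{S_1S_2}{\pi^2}+(n-2)(n-3)\Omega_3(\rho)\bigg].
\end{split}
\end{equation}
In particular,
$\cov(r_S,r_K)=\frac{12}{n}\big[\Omega_3(\rho)-6S_1S_2/\pi^2\big]+O(n^{-2})$.
\end{Thm}
\begin{IEEEproof}
The deduction is in Appendix~\ref{app:cov}.
\end{IEEEproof}

\section{Concluding Remarks}\label{sec:end}
We have derived the variance of SR and its covariance with KT from the five moments
in Lemma~\ref{lem:overlap}. The proof also shows which parts of the formulae depend
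on normality.
\begin{enumerate}
\item The combinations $\Omega_1$, $\Omega_2$, $\Omega_3$, the identities
(\ref{eq:em}) and the variance formula (\ref{eq:general}) below are valid for every
population satisfying the assumptions of Section~\ref{sec:def}.
\item The normal law supplies only the integral form of the $W_\xi$ and the values
of $\tau$, $\sigma$ and $\kappa$.
\item The differentiation in Lemma~\ref{lem:normal} proves no more than is needed.
Given (\ref{eq:general}) and (\ref{eq:ts}), formula (\ref{eq:var}) for any one
$n\ge3$ is equivalent to (\ref{eq:kappa}).
\end{enumerate}

\appendices
\section{Proof of Theorem~\ref{thm:var}}\label{app:var}
\begin{IEEEproof}
There are $n^{[j+k-i]}/\big(i!\,(j-i)!\,(k-i)!\big)$ ways to choose a $j$-subset and
a $k$-subset of $\{1,\dots,n\}$ with exactly $i$ common elements. Disjoint subsets
contribute no covariance. Lemma~\ref{lem:overlap} therefore gives, for all $n\ge2$,
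\begin{align}
\var(\T)&=2n^{[2]}(1-\tau^2)+4n^{[3]}(\kappa-\tau^2),\label{eq:TT}\\
\cov(\T,\U)&=n^{[3]}(1+\kappa-6\sigma\tau)+n^{[4]}(4\Omega_3-6\sigma\tau),
\label{eq:TU}\\
\var(\U)&=n^{[3]}\big(\tfrac23-6\sigma^2\big)
+n^{[4]}\big(\Omega_2-8\Omega_3+\tfrac23-18\sigma^2\big)
+n^{[5]}(\Omega_1-9\sigma^2).\notag
\end{align}
Consequently
\begin{equation}\label{eq:general}
\begin{split}
\var(\T+\U)={}&2n^{[2]}(1-\tau^2)
+n^{[3]}\big(\tfrac83+6\kappa-4\tau^2-12\sigma\tau-6\sigma^2\big)\\
&+n^{[4]}\big(\Omega_2+\tfrac23-12\sigma\tau-18\sigma^2\big)
+n^{[5]}(\Omega_1-9\sigma^2).
\end{split}
\end{equation}
By (\ref{eq:kappa}), the coefficient of $n^{[3]}$ is
$\frac{10}3+2\tau^2-12\sigma\tau-12\sigma^2$. Dividing by $n^{[2]}$ and collecting
terms, we find
\[
\begin{split}
\frac{\var(\T+\U)}{n^{[2]}}={}&\tfrac23(n^2-1)
+(n-2)(n-3)\big[(n-4)\Omega_1+\Omega_2\big]\\
&-3(n-2)(3n^2-15n+22)\sigma^2-12(n-2)^2\sigma\tau+2(n-3)\tau^2.
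\end{split}
\]
By (\ref{eq:rep}), $\var(r_S)$ is this quantity times $9/[n(n^2-1)(n+1)]$.
Substituting $\tau=2S_1/\pi$ and $\sigma=2S_2/\pi$ gives (\ref{eq:var}). Since
$|W_\xi|\le1$ for all $\rho$, (\ref{eq:asymp}) follows.
\end{IEEEproof}

\section{Proof of Theorem~\ref{thm:cov}}\label{app:cov}
\begin{IEEEproof}
Adding (\ref{eq:TT}) and (\ref{eq:TU}) and using (\ref{eq:kappa}), we have
\[
\frac{\cov(\T+\U,\T)}{n^{[2]}}=\frac{14n-10}{9}+(n-4)\tau^2-5(n-2)\sigma^2
-6(n-2)^2\sigma\tau+4(n-2)(n-3)\Omega_3.
\]
By (\ref{eq:rep}), $\cov(r_S,r_K)$ is this quantity times $3/[n(n^2-1)]$. With
(\ref{eq:ts}), this is (\ref{eq:cov}).
\end{IEEEproof}

\end{document}
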